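# AN EXACT ALTERNATIVE THEOREM FOR NEARLY CONVEX SETS AND SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

A set is nearly convex if it is closed under convex combinations with one fixed weight $\alpha$. We prove a separation theorem for such sets in arbitrary real vector spaces, with no interior or closedness assumption. The certificate is a lexicographic family of additive functionals followed by one arithmetic obstruction. We deduce an exact Farkas-Minkowski alternative for nearly semiconvexlike set-valued maps, in which only the cone of the strict inequalities needs an interior. Under a Slater condition on these inequalities, we also characterise weak $E$-minimisers for convex $E$. The multipliers of the other constraints are additive and may be discontinuous. Finally, membership in the $\alpha$-convex hull of a finite subset of $\mathbb Z[\alpha]^n$ is decidable in polynomial time for each fixed algebraic $\alpha$ and is NP-hard for transcendental $\alpha$, and one coin can simulate any given finite set of algebraic probabilities in boundedly many tosses.

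## 1. Introduction

Multiplier rules for nonconvex vector problems are usually derived from an alternative theorem, and much work has gone into weakening the convexity that such a theorem needs. A basic weakening, which goes back to Green and Gustin [**9**], asks only that $\alpha B+(1-\alpha)B\subset B$ for one $\alpha\in(0,1)$; see Paeck [**17**] for its use in optimisation. Huang [**11**] proved an alternative theorem and optimality conditions for set-valued maps whose extended image has this property, assuming that the image has an interior point. The interior of a nearly convex set is convex, so this assumption reduces the problem to ordinary separation. It can fail when equality constraints are present, and the conclusion can then fail even in the plane.

For convex sets, separation without interior points is described by the semispaces of Hammer [**10**] and by facial reduction [**4**]; see [**20**] for a recent account. Kuhn [**15**] obtained additive supports for $\alpha$-convex functions on convex domains. Borwein and Giladi [**3**] and Li and Mastroeni [**16**] separate convex sets in groups, but in a real vector space their sets are closed under all rational weights. Abdi, Cornuéjols, Guenin and Tunçel [**1**] gave an alternative theorem and a polynomial algorithm for dyadic linear programming and some extensions; this covers finitely generated rational data with $\alpha=1/2$. Pinch [**19**] and Fenner, Green and Homer [**8**], who mainly study weights outside $[0,1]$, used conjugates of the weight to restrict the hull of $\{0,1\}$. We know of no earlier complete separation theorem for nearly convex sets.

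We give such a theorem here, for every weight and indeed every set of weights. For a single weight it says that, after lexicographic reduction, only two obstructions remain: a functional with values in a finite field, and a congruence modulo $\alpha$ or $1-\alpha$. If $\alpha$ is algebraic, the real functionals can be taken linear with respect to conjugates of $\alpha$ in $(0,1)$. The main new step is a local-global principle for a semiring of polynomials (Proposition 1). It is related in spirit to the theorem of Einsiedler, Mouat and Tuncel [**7**] on positive elements of real polynomial modules, but it concerns integer coefficients and an inhomogeneous equation.

Section 2 contains the algebraic tools. Section 3 proves the separation theorem and the alternative theorem, and Section 4 derives optimality conditions. Section 5 treats computation, and settles for algebraic probabilities the question, studied by Szalkai and Velleman [**21**], of which sets of probabilities a single coin can simulate.

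## 2. Notations and Preliminaries

Let $V$ be a real vector space with null element $O$, and let $\emptyset\neq\Delta\subset(0,1)$.

**Definition 1:** A set $B\subset V$ is *$\Delta$-convex* if $\delta B+(1-\delta)B\subset B$ for all $\delta\in\Delta$. The smallest $\Delta$-convex set containing $S$ is $\operatorname{co}_\Delta S$. For $\Delta=\{\alpha\}$ we write $\alpha$-convex and $\operatorname{co}_\alpha$. A set is *nearly convex* if it is $\alpha$-convex for some $\alpha\in(0,1)$.

Let $R=\mathbb Z[\Delta]\subset\mathbb R$. The polynomial ring $A=\mathbb Z[t_\delta:\delta\in\Delta]$ maps onto $R$ by $t_\delta\mapsto\delta$, and so acts on $V$. We also regard its elements as continuous functions on the compact cube $X=[0,1]^\Delta$. For a *vertex* $v\in\{0,1\}^\Delta$, let $\mathfrak m_v$ be the ideal of $R$ generated by the numbers $\delta-v_\delta$. For $\Delta=\{\alpha\}$ these ideals are $\alpha R$ and $(1-\alpha)R$.

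A *monomial* is a finite, possibly empty, product of factors $t_\delta$ and $1-t_\delta$. Let $\Pi$ be the set of finite sums of monomials, including $0$. Then $A=\Pi-\Pi$. Write $P\preceq Q$ if $Q-P\in\Pi$. The identity $1-PQ=(1-P)+P(1-Q)$ shows that $\mu\preceq1$ for every monomial $\mu$.

Part (i) of the next lemma is classical, and part (ii) is familiar for one weight [**8, 21**].

**Lemma 1.**

(i) *If $P\in A$ is strictly positive on $X$, then $P\in\Pi$.*

(ii) *The set $\operatorname{co}_\Delta S$ consists of the finite sums $\sum Q_is_i$ with $s_i\in S$, $Q_i\in\Pi$ and $\sum Q_i=1$ in $A$.*

Proof: Let $t_1,\dots,t_k$ include all variables involved. For $a\in\{0,\dots,n\}^k$ put
$$b_a=\prod_j t_j^{a_j}(1-t_j)^{n-a_j},\qquad N_a=\prod_j\binom n{a_j}.$$
The $b_a$ form a $\mathbb Z$-basis of the integer polynomials of degree at most $n$ in each variable, and $1=\sum N_ab_a$.

(i) In one variable, the coefficient of $b_a$ in $t^d$ is $\binom{n-d}{a-d}=N_a\big((a/n)^d+O(1/n)\big)$. Hence the coefficient of $b_a$ in $P$ is an integer of the form $N_a\big(P(a/n)+O(1/n)\big)$, uniformly in $a$. All these integers are positive for large $n$.

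(ii) The sums described form a $\Delta$-convex set containing $S$. Conversely, take such a sum. Multiplying monomials by factors $t_j+(1-t_j)$, write each $Q_i$ as a nonnegative integer combination of the $b_a$, with a common $n$. The coefficients of $b_a$ add up to $N_a$. A full binary tree of combinations, with $n$ levels for each of the $k$ weights, has exactly $N_a$ leaves of weight $b_a$. Distribute the points $s_i$ over the leaves according to these coefficients. The root is then $\sum Q_is_i$. ∎

**Proposition 1.** *Let $\mathfrak a\subset\Pi$ be closed under addition and under multiplication by $\Pi$. Suppose that*

(i) *$q\in\mathfrak a$ and $q+1\in\mathfrak a$ for some $q$;*

(ii) *for each vertex $v$, some element of $\mathfrak a$ takes the value $1$ at $v$.*

*Then $1\in\mathfrak a$.*

Proof: We first show that for each $p\in X$ there is $a\in\mathfrak a$ with $a\preceq1$ and $a(p)>0$.

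If $p$ is not a vertex, choose $\delta$ with $0<p_\delta<1$ and put $a=\big(t_\delta(1-t_\delta)\big)^k(q+1)$. Then $a(p)>0$. For large $k$ we have $a<1$ on $X$, so $a\preceq1$ by Lemma 1(i).

If $p$ is a vertex, we may assume $p=0$, by exchanging some $t_\delta$ with $1-t_\delta$. Take $r\in\mathfrak a$ with $r(0)=1$. Write it as a sum of $m+1$ monomials in $t_1,\dots,t_k$, and put $w=\prod_j(1-t_j)$. Exactly $m$ of these monomials have a factor $t_j$, and each such monomial is $\preceq t_j\preceq1-w$. Thus $r\preceq1+m(1-w)$, and
$$w^mr\preceq w^m+mw^m(1-w)\preceq w^m+\sum_{j=0}^{m-1}w^j(1-w)=1.$$
So $a=w^mr$ has the required properties.

Now let $\mathcal U=\{u\in\Pi\mid 1-u\in\mathfrak a\}$. Its elements take values in $[0,1]$ on $X$. It is closed under products, since $1-uu'=(1-u)+u(1-u')$. We have shown that the open sets $\{u<1\}$, $u\in\mathcal U$, cover $X$. By compactness, some finite product of elements of $\mathcal U$ is less than $1$ everywhere. A high power $u\in\mathcal U$ of this product satisfies $2u<1$ and $2uq<1$ on $X$. By Lemma 1(i), $1-2u$ and $1-2uq$ belong to $\Pi$. Therefore
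$$1=(1-2uq)(1-u)+u(q+1)+u(1-2u)q\in\mathfrak a.\qquad∎$$

For $S\subset V$ define
$$C(S)=\Big\{\sum Q_is_i\ \Big|\ Q_i\in\Pi,\ s_i\in S\Big\},\qquad L(S)=C(S)\cap-C(S),$$
where the sums are finite and may be empty. Then $L(S)$ is an $R$-module, and neither set changes when $S$ is replaced by $\operatorname{co}_\Delta S$.

A *face* of $C(S)$ is a subset $T\ni O$ such that, for $x,y\in C(S)$, we have $x+y\in T$ if and only if $x,y\in T$. Faces are stable under $\Pi$, because $x=\delta x+(1-\delta)x$. The smallest face is $L(S)$.

The next lemma is the standard pure state argument; compare [**5**].

**Lemma 2.** *Let $\Gamma\subset V$ be an $R$-module, and let $C\subset\Gamma$ be closed under addition and multiplication by $\Pi$. Let $e\in C$ with $-e\notin C$. Suppose that for each $x\in\Gamma$ there is a positive integer $n$ with $ne+x\in C$. Then there are an additive map $\varphi:\Gamma\to\mathbb R$ and a ring homomorphism $\sigma:R\to\mathbb R$ with $\sigma(\Delta)\subset[0,1]$ such that*
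$$\varphi(e)=1,\qquad\varphi(C)\geqslant0,\qquad\varphi(rx)=\sigma(r)\varphi(x)\quad(r\in R,\ x\in\Gamma).$$

Proof: No positive multiple $-ne$ lies in $C$, since $-e=-ne+(n-1)e$. Hence $p(x)=\inf\{\lambda\in\mathbb Q\mid\lambda e-x\in\mathbb Q_+C\}$ is finite and $\mathbb Q$-sublinear on $\mathbb Q\Gamma$. The Hahn-Banach theorem over $\mathbb Q$ gives an additive $\varphi\leqslant p$, which satisfies $\varphi(e)=1$ and $\varphi(C)\geqslant0$. The additive maps with these two properties form a compact convex subset of $\mathbb R^\Gamma$. Take $\varphi$ to be an extreme point.

For $\delta\in\Delta$, the maps $\varphi(\delta\,\cdot)$ and $\varphi((1-\delta)\,\cdot)$ are nonnegative on $C$ and add up to $\varphi$. If either vanishes at $e$, it vanishes identically, by the hypothesis on $e$. Otherwise extremality makes both proportional to $\varphi$. In all cases $\varphi(\delta x)=\varphi(\delta e)\varphi(x)$ with $\varphi(\delta e)\in[0,1]$. Since $\Delta$ generates $R$, we may put $\sigma(r)=\varphi(re)$. ∎

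**Definition 2:** A *lexicographic multiplier* on $V$ is a family $\Lambda=(\varphi_i)$ of additive maps $V\to\mathbb R$, indexed by a linearly ordered set, which may be empty. Write $\Lambda(x)=0$ if every $\varphi_i(x)$ vanishes. Write $\Lambda(x)>0$ if there is a *leading index* $i$, that is, one with $\varphi_i(x)>0$ and $\varphi_j(x)=0$ for all $j<i$.

Call $\Delta$ *algebraic* if all its elements are algebraic numbers. In this case an embedding $\sigma:\mathbb Q(\Delta)\to\mathbb R$ is *admissible* if $\sigma(\Delta)\subset(0,1)$. A *twisted functional* is an additive $\varphi:V\to\mathbb R$ such that $\varphi(rx)=\sigma(r)\varphi(x)$ for some admissible $\sigma$ and all $r\in\mathbb Q(\Delta)$, $x\in V$.

**Proposition 2.** *For each $S\subset V$ there is a lexicographic multiplier $\Lambda$ with $\Lambda=0$ on $L(S)$ and $\Lambda>0$ on $C(S)\setminus L(S)$. If $\Delta$ is algebraic, its members can be taken to be twisted functionals.*

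Proof: Choose a maximal chain of faces of $C(S)$. It contains $L(S)$ and $C(S)$, and it is closed under nonempty unions and intersections. For $e\in C(S)\setminus L(S)$, let $T=T_e$ be its smallest member containing $e$, and $T^-$ its largest member not containing $e$. No face lies strictly between them, and $T^-$ depends only on $T$.

Put $\Gamma=T-T$ and $C=T-T^-$. For $y\in T\setminus T^-$, the set
$$\{z\in C(S)\mid z+c=ny+c'\text{ for some }c\in C(S),\ c'\in T^-,\ n\in\mathbb Z_{\geqslant0}\}$$
is a face inside $T$ containing $T^-$ and $y$. It therefore equals $T$. Each $c$ occurring here lies in $T$, so for every $x\in\Gamma$ we have $ny+x\in C$ for large $n$. Also $-y\notin C$, because $T^-$ is a face.

Apply Lemma 2 with one $e\in T\setminus T^-$. The resulting $\varphi_T$ vanishes on $T^-$. It is positive at every $y\in T\setminus T^-$, since $ny-e\in C$ for some $n$. Extend it $\mathbb Q$-linearly to $V$. If $\Delta$ is algebraic, then $\mathbb QR=\mathbb Q(\Delta)$ and $\sigma$ extends to an admissible embedding. In that case extend $\varphi_T$ to the $\mathbb Q(\Delta)$-space $\mathbb Q\Gamma$, and then by zero on a $\mathbb Q(\Delta)$-complement.

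Order the faces $T_e$ with larger faces first. All $\varphi_T$ vanish on $L(S)$, and each $x\in C(S)\setminus L(S)$ has leading index $T_x$. ∎

## 3. Separation of Nearly Convex Sets and Farkas-Minkowski Alternative Theorems

**Theorem 1.** *Let $B\subset V$ be $\Delta$-convex. Then $O\notin B$ if and only if there are an $R$-module $L\subset V$ and a lexicographic multiplier $\Lambda$, with $\Lambda=0$ on $L$ and $\Lambda>0$ on $B\setminus L$, such that at least one of the following holds.*

(a) *There are a ring homomorphism $\rho$ of $R$ onto a field $\mathbb F$ and an additive map $\chi:L\to\mathbb F$ such that $\chi(rx)=\rho(r)\chi(x)$ for $r\in R$, $x\in L$, and $\chi=1$ on $B\cap L$.*

(b) *$B\cap\mathfrak m_vL=\emptyset$ for some vertex $v$.*

*When $O\notin B$, one can take $L=L(B)$, with $\Lambda$ as in Proposition 2. If $\Delta$ is finite, the field in* (a) *is finite.*

Proof: Sufficiency: We have $O\in L$, $\chi(O)=0$ and $O\in\mathfrak m_vL$.

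Necessity: Put $L=L(B)$ and take $\Lambda$ from Proposition 2. Suppose that (b) fails. Define
$$\mathfrak a=\Big\{\sum Q_i\ \Big|\ Q_i\in\Pi,\ b_i\in B,\ \sum Q_ib_i=O\Big\}.$$
This set is closed under addition and multiplication by $\Pi$. By Lemma 1(ii), $1\notin\mathfrak a$.

Let $v$ be a vertex. As (b) fails, some $b\in B$ satisfies $b+\sum g_jl_j=O$, where $l_j\in L$ and each $g_j$ is a polynomial $t_\delta$ or $1-t_\delta$ vanishing at $v$. Expanding each $l_j$ as an element of $C(B)$ gives an element of $\mathfrak a$ with value $1$ at $v$. Thus hypothesis (ii) of Proposition 1 holds, and so hypothesis (i) fails. This means that the ideal $\mathfrak a-\mathfrak a$ of $A$ is proper. Choose a maximal ideal $\mathfrak n$ containing it, and put $\mathbb F=A/\mathfrak n$.

For $x\in L$, write $x=\sum Q_ib_i$ with $Q_i\in\Pi$, $b_i\in B$, and set
$$\chi(x)=\sum Q_i\pmod{\mathfrak n}.$$
To see that this is well defined, fix a similar representation $-x=\sum Q'_jb'_j$. Then $\sum Q_i+\sum Q'_j\in\mathfrak a\subset\mathfrak n$, so every representation of $x$ gives the residue of $-\sum Q'_j$.

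The map $\chi$ is additive and equals $1$ on $B\cap L$. It satisfies $\chi(Px)=P\chi(x)$ for $P\in\Pi$, and hence for $P\in A$. Since (b) fails, there is $b\in B\cap L$. If $P\in A$ has image $0$ in $R$, then $P\equiv\chi(Pb)=0\pmod{\mathfrak n}$. So $A\to\mathbb F$ factors through $R$, and (a) holds. Finally, a field which is finitely generated as a ring is finite. ∎

For a single algebraic weight $\alpha$, the certificate itself defines an $\alpha$-convex set containing $B$ and missing $O$. It is the union of $\{\Lambda>0\}$ with one of
$$\{x\in L\mid\chi(x)=1\},\qquad L\setminus\alpha L,\qquad L\setminus(1-\alpha)L.$$
Indeed, twisted functionals keep their signs under multiplication by $\alpha$ and $1-\alpha$. Also, for $x,y\in L$, the point $\alpha x+(1-\alpha)y$ is congruent to $y$ modulo $\alpha L$ and to $x$ modulo $(1-\alpha)L$. So every $\alpha$-convex set is an intersection of translates of sets of these three kinds. This is the counterpart of Hammer's theorem.

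**Example 1.** Each kind of certificate is needed, already for $V=\mathbb R$.

(i) Let $\alpha=1/2$ and $B=1+3\mathbb Z[1/2]$. Since $-2B\subset B$, every certificate has $B\subset L$. As $\alpha L=L$, (b) fails. Reduction modulo $3$ gives (a).

(ii) Let $\alpha=2/5$ and $B=\mathbb Z[1/5]\setminus3\mathbb Z[1/5]$. Since $B=-B$, again $B\subset L$. As $1,2\in B$, (a) fails. With $L=\mathbb Z[1/5]$ we have $B\cap(1-\alpha)L=\emptyset$.

(iii) Let $\alpha=(3-\sqrt3)/6$ and $B=\{a+b\sqrt3\mid a,b\in\mathbb Q,\ a-b\sqrt3>0\}$. If $x\in B\cap L$, then $2x$ and $\alpha(1-\alpha)x$ also lie in $B\cap L$, which excludes (a) and (b). So $\Lambda>0$ on $B$. As $1,-\sqrt3\in B$, the members of $\Lambda$ cannot all be $\mathbb Q(\alpha)$-linear.

We now turn to set-valued maps, with $\Delta=\{\alpha\}$. Let $Z$ be a real topological vector space with a convex cone $Z_+$ having nonempty interior, and let $Z_+^*$ be its continuous dual cone. Let $W$ be any real vector space with a convex cone $W_+$. Cones contain $O$, and $W_+=\{O\}$ gives equality constraints. Let $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values on a nonempty set $D$, and put $J(x)=G(x)\times H(x)$.

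**Definition 3:** (See [**11**].) The map $J$ is *nearly semiconvexlike with weight $\alpha$* if there is $u\in\operatorname{int}Z_+$ such that
$$\varepsilon(u,O)+\alpha J(x_1)+(1-\alpha)J(x_2)\subset J(D)+Z_+\times W_+\qquad(x_1,x_2\in D,\ \varepsilon>0).$$

By [**11**, Proposition 5], whose proof keeps the same weight, this holds if and only if
$$M=J(D)+(\operatorname{int}Z_+)\times W_+$$
is $\alpha$-convex. The projection $S_H=H(D)+W_+$ of $M$ is then $\alpha$-convex too. Consider two systems.

**System 1.** There is $x\in D$ with $-G(x)\cap\operatorname{int}Z_+\neq\emptyset$ and $-H(x)\cap W_+\neq\emptyset$.

**System 2.** There are a $\mathbb Z[\alpha]$-module $L\subset W$ and a lexicographic multiplier $\Lambda$ on $W$, with $\Lambda=0$ on $L$ and $\Lambda>0$ on $S_H\setminus L$, such that at least one of the following holds.

(a) Some map $\chi$ from $L$ to a finite field, as in Theorem 1(a), equals $1$ on $S_H\cap L$.

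(b) $S_H\cap\alpha L=\emptyset$ or $S_H\cap(1-\alpha)L=\emptyset$.

(c) There are $z^*\in Z_+^*\setminus\{O\}$ and a $\mathbb Q(\alpha)$-linear $\psi:W\to\mathbb R$ such that
$$\langle z,z^*\rangle+\psi(h)\geqslant0\qquad\big(x\in D,\ z\in G(x),\ h\in(H(x)+W_+)\cap L\big).\tag{1}$$

**Theorem 2.** *Let $J$ be nearly semiconvexlike with weight $\alpha$. Then exactly one of Systems 1 and 2 has a solution. In System 2 one can take $L=L(S_H)$, and if $O\in S_H$ then only* (c) *can occur.*

Proof: If $O\in S_H$, then (a) and (b) are impossible. If System 1 has a solution $x$, then $O\in H(x)+W_+$. In that case (1) also fails, at $h=O$, because a nonzero element of $Z_+^*$ is strictly positive on $\operatorname{int}Z_+$.

Suppose that System 1 has no solution, that is, $O\notin M$. Put $L=L(S_H)$ and take $\Lambda$ from Proposition 2. If $O\notin S_H$, Theorem 1 gives (a) or (b). So assume $O\in S_H$, and put
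$$\Gamma=Z\times L,\qquad M_0=M\cap\Gamma,\qquad C=C(M_0)\subset\Gamma.$$
The set $Z_0=\{z\mid(z,O)\in M\}$ is nonempty and open, and $Z_0+Z_+\subset Z_0$. Fix $z_0\in Z_0$ and let $e=(z_0,O)$. We verify the hypotheses of Lemma 2.

Let $(z,h)\in\Gamma$. Write $h=\sum h_i$, where each $h_i$ is a monomial times an element of $S_H$. Since $O\in S_H$, Lemma 1(ii) gives $h_i\in S_H$. Since $L$ is a face of $C(S_H)$, also $h_i\in L$. Choose $z_i$ with $(z_i,h_i)\in M_0$, and put $z'=z-\sum z_i$. For large $n$,
$$ne+(z,h)=\sum(z_i,h_i)+n(z_0+z'/n,O)\in C.$$

If $-e\in C$, it follows that $C=\Gamma$, and so $L(M_0)=\Gamma$. Apply Theorem 1 to the $\alpha$-convex set $M_0$, which misses $O$. Case (a) is impossible, because $e$ is divisible in $\Gamma$ by the characteristic of the finite field, which forces $\chi(e)=0$. Case (b) is impossible, because $e\in\alpha\Gamma\cap(1-\alpha)\Gamma$. Hence $-e\notin C$.

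Take $\varphi$ and $\sigma$ from Lemma 2. The additive map $z\mapsto\varphi(z,O)$ is bounded below on the open set $Z_0$, so it is a continuous linear functional $z^*$. We have $\langle z_0,z^*\rangle=1$, and $Z_0+Z_+\subset Z_0$ gives $z^*\in Z_+^*$. Moreover $\sigma(\alpha)=\varphi(\alpha e)=\alpha$. Thus $\psi(h)=\varphi(O,h)$ is $\mathbb Z[\alpha]$-linear on $L$. It extends $\mathbb Q(\alpha)$-linearly, first to $\mathbb Q(\alpha)L$ and then to $W$.

For $x,z,h$ as in (1), $u\in\operatorname{int}Z_+$ and $\varepsilon>0$, we have $(z+\varepsilon u,h)\in M_0$. Apply $\varphi$ and let $\varepsilon\to0$ to obtain (1). ∎

Continuous linear multipliers cannot replace System 2. Take $Z=W=\mathbb R$, $Z_+=\mathbb R_+$, $W_+=\{0\}$, $G\equiv\{-1\}$ and $H(x)=\{x\}$, with $D$ any of the sets in Example 1. System 1 has no solution. Yet $D$ is dense in $\mathbb R$, so $z^*\geqslant0$ and $-z^*+w^*x\geqslant0$ on $D$ force $z^*=w^*=0$.

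## 4. Weak $E$-minimisers and Optimality Conditions

Let $Y$ be a real topological vector space with a convex cone $Y_+$ having nonempty interior, and let $F:D\to2^Y$ have nonempty values. Consider the problem
$$\text{(P)}\qquad\min F(x)\quad\text{subject to}\quad-G(x)\cap Z_+\neq\emptyset,\quad-H(x)\cap W_+\neq\emptyset,$$
with feasible set $K$. Let $E\subset Y$ be nonempty and convex.

**Definition 4:** A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in F(x_0)$ is a *weak $E$-minimiser* of (P) if $(y_0-F(K)-E)\cap\operatorname{int}Y_+=\emptyset$.

This is the notion of [**11**], except that we do not require $O\in E$. Approximate minimisers are therefore included.

**Theorem 3.** *Let $x_0\in K$, $y_0\in F(x_0)$ and $L=L(S_H)$. Assume that*

(i) *$(F\times G,H)$ is nearly semiconvexlike with weight $\alpha$, where $Y\times Z$ is ordered by $Y_+\times Z_+$;*

(ii) *there is $x'\in D$ with $-G(x')\cap\operatorname{int}Z_+\neq\emptyset$ and $-H(x')\cap W_+\neq\emptyset$.*

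*Then $(x_0,y_0)$ is a weak $E$-minimiser of* (P) *if and only if there are $y^*\in Y_+^*\setminus\{O\}$, $z^*\in Z_+^*$ and a $\mathbb Q(\alpha)$-linear $\psi:W\to\mathbb R$ such that*
$$\langle y+\eta-y_0,y^*\rangle+\langle z,z^*\rangle+\psi(h)\geqslant0\tag{2}$$
*for all $x\in D$, $y\in F(x)$, $z\in G(x)$, $\eta\in E$ and $h\in(H(x)+W_+)\cap L$.*

Proof: Sufficiency: For $x\in K$, take $h=O$ and $z\in G(x)\cap-Z_+$ in (2). Then $\langle y_0-y-\eta,y^*\rangle\leqslant0$, so $y_0-y-\eta\notin\operatorname{int}Y_+$.

Necessity: The sum of an $\alpha$-convex set and a convex set is $\alpha$-convex. Hence $\big((F+E-y_0)\times G,H\big)$ is nearly semiconvexlike with weight $\alpha$. Its System 1 has no solution, and $O\in S_H$ because $x_0\in K$. Theorem 2 gives (2) with $(y^*,z^*)\neq(O,O)$. If $y^*=O$, then (2) fails at $x=x'$, $h=O$ and $z\in G(x')\cap-\operatorname{int}Z_+$. ∎

**Example 2.** Let $D=Y=Z=W=\mathbb R$, $Y_+=Z_+=\mathbb R_+$, $G\equiv\{-1\}$, $E=\{0\}$, $\alpha=1/2$ and $x_0=y_0=0$.

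If $F$ is a discontinuous additive function, $H(x)=\{x\}$ and $W_+=\{0\}$, then (2) forces $\psi=-y^*F$. So $\psi$ cannot always be continuous.

If $F(x)=\{x\}$, $H(x)=\{x^2\}$ and $W_+=\mathbb R_+$, then (2) without the restriction $h\in L$ fails for small negative rational $x$. So this restriction is needed too.

For Borel data, a condition on the constraints alone restores the classical rule.

**Corollary 1.** *Assume* (i) *and* (ii) *of Theorem 3. Let $Y,Z,W$ be separable Banach spaces and $D$ a Polish space. Let $W_+$ and the graphs of $F,G,H$ be Borel, and suppose that $W=\bigcup_{k=1}^\infty\{kh\mid h\in S_H\}$. Then $L=W$, and every $\psi$ satisfying* (2) *belongs to the continuous dual cone $W_+^*$.*

Proof: Clearly $C(S_H)=W$. Fix $\eta\in E$. Let $S_n$ consist of the $h$ for which there are $x\in D$, $y\in F(x)$ and $z\in G(x)$ with
$$h\in H(x)+W_+,\qquad\langle y+\eta-y_0,y^*\rangle+\langle z,z^*\rangle\leqslant n.$$
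These sets are analytic, so they have the Baire property [**14**]. Their union is $S_H$, so some $S_n$ is nonmeagre. By Pettis' theorem [**18**], the sum of two nonmeagre sets with the Baire property has an interior point. Since $\psi\geqslant-2n$ on $S_n+S_n$, the map $\psi$ is continuous and linear. Replacing $h$ in (2) by $h+kw$, with $w\in W_+$ and $k\to\infty$, gives $\psi(w)\geqslant0$. ∎

The condition on $S_H$ holds whenever $-\operatorname{int}H(D)\cap W_+\neq\emptyset$. In [**11**] this qualification is used only for sufficiency, while necessity is obtained from an interior point of the joint image.

## 5. Algebraic and Transcendental Weights

For algebraic weights, Theorem 1 can be tested on generators. Let $S\subset V$ be finite. Starting from $S$, delete a point of the current set whenever some twisted functional is positive at that point and nonnegative on the current set. Let $S_0$ be the set left when no deletion is possible.

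**Theorem 4.** *Let $\Delta$ be algebraic, let $S$ be finite, and let $L_0$ be the $R$-module generated by $S_0-S_0$. Then $O\in\operatorname{co}_\Delta S$ if and only if $S_0\cap\mathfrak m_vL_0\neq\emptyset$ for every vertex $v$.*

Proof: Put $L=L(S)$. Suppose that $\sum_{s\in S}Q_ss\in L$ with $Q_s\in\Pi$. We claim that $s\in L$ whenever $Q_s\neq0$. Since $L$ is a face, $Q_ss\in L$. The value of $Q_s$ in $R$ is a nonzero algebraic number, so it divides a positive integer $n$ in $R$. Thus $ns\in L$, and hence $s\in L$. In particular $L=C(S\cap L)$.

A twisted functional which is nonnegative on $S\cap L$ is therefore nonnegative on the group $L$, and so vanishes there. Hence no point of $S\cap L$ is deleted. If $S_0\not\subset L(S_0)$, apply Proposition 2 to $S_0$. The earliest leading index of the points of $S_0\setminus L(S_0)$ then gives a further deletion, which is impossible. Consequently $S_0=S\cap L$.

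If $O\in\operatorname{co}_\Delta S$, Lemma 1(ii) and the claim give $\sum_{s\in S_0}Q_ss=O$ with $\sum Q_s=1$. At a vertex $v$, one $Q_s$ equals $1$ and the others vanish. For this $s$,
$$s=\sum_{s'\neq s}Q_{s'}(s-s')\in\mathfrak m_vL_0.$$

Conversely, assume the condition and apply Theorem 1 to $B=\operatorname{co}_\Delta S$, for which $L(B)=L\supset L_0$. Case (b) fails. Case (a) also fails, because $\chi$ would equal $1$ on $S_0$ and vanish on $L_0$, and these sets meet. So $O\in B$. ∎

The case $\alpha=1/2$ of the next theorem is contained in [**1**].

**Theorem 5.** *Fix $\alpha\in(0,1)$. The input is a finite set $S\subset\mathbb Z[\alpha]^n$, with $n$ variable and each coordinate given by the full list of coefficients of an integer polynomial in $\alpha$. Deciding whether $O\in\operatorname{co}_\alpha S$ is possible in polynomial time if $\alpha$ is algebraic, and is NP-hard if $\alpha$ is transcendental.*

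Proof: Let $\alpha$ be algebraic and $\mathbb K=\mathbb Q(\alpha)$. On $\mathbb K^n$, the twisted functionals are the maps $x\mapsto\sum c_j\sigma(x_j)$ with $c\in\mathbb R^n$ and $\sigma$ admissible. So $S_0$ is found by $O(|S|^2)$ linear feasibility tests over fixed real number fields. Each takes polynomial time [**2**].

By Theorem 4, it remains to decide whether a vector $x\in R^n$ lies in the $R$-span of given vectors $u_i\in R^n$. Let $\mathcal O_{\mathbb K}$ be the ring of integers. Since the class group is finite, $R'=\mathcal O_{\mathbb K}[\alpha]$ equals $\mathcal O_{\mathbb K}[1/d_0]$, where $d_0$ generates a power of the denominator ideal of $\alpha$. Choose a positive integer $N$ with $N\mathcal O_{\mathbb K}\subset R$; then $NR'\subset R$. As $R'/NR'$ is finite, some power $d$ of $d_0$ is congruent to $1$ modulo $NR'$. Thus $d^{\pm1}\in R$, and $R=\mathcal O[1/d]$ for the order $\mathcal O=R\cap\mathcal O_{\mathbb K}$. These choices depend only on $\alpha$.

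Multiplying by a power of $d$ with polynomially bounded exponent, we may assume $x,u_i\in\mathcal O^n$. Let $\Gamma_0=\sum\mathcal Ou_i$ and $\Gamma_1=\mathbb Q\Gamma_0\cap\mathcal O^n$. We must decide whether $d^jx\in\Gamma_0$ for some $j\geqslant0$; this forces $x\in\Gamma_1$. The order of $\Gamma_1/\Gamma_0$ has polynomial bit length, by Hadamard's inequality. The kernels of multiplication by $d^j$ on this group are constant for $j\geqslant\log_2|\Gamma_1/\Gamma_0|$. So it suffices to test one polynomially bounded $j$. This is a system of linear equations over $\mathbb Z$, which is solvable in polynomial time [**12**].

Now let $\alpha$ be transcendental. The exact cover problem, which is NP-complete [**13**], asks whether some of the given nonzero vectors $a_1,\dots,a_m\in\{0,1\}^n$ add up to $b=(1,\dots,1)$. We show that this happens if and only if
$$\alpha(1-\alpha)^nb\in\operatorname{co}_\alpha\{O,a_1,\dots,a_m\}.\tag{3}$$

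An exact cover has $k\leqslant n$ members. Give each the coefficient $t(1-t)^n$. Since $kt(1-t)^n\preceq\sum_{j<k}t(1-t)^j\preceq1$, the remaining weight can be given to $O$, and (3) follows.

Conversely, (3) and transcendence give a polynomial identity $\sum Q_ia_i=t(1-t)^nb$ with $Q_i\in\Pi$. Evaluating at $0$ gives $Q_i(0)=0$, so each $Q_i'(0)$ is a nonnegative integer. Differentiating gives $\sum Q_i'(0)a_i=b$, which is an exact cover. ∎

Kuhn [**15**] proved that an $\alpha$-convex function on a convex domain is $\beta$-convex for all $\beta\in\mathbb Q(\alpha)\cap(0,1)$. For sets and algebraic weights, the answer is as follows.

**Corollary 2.** *Let $\Delta$ be algebraic and $\beta\in(0,1)$. Every $\Delta$-convex set is $\beta$-convex if and only if $\beta\in R$, $0<\sigma(\beta)<1$ for each admissible $\sigma$, and each $\mathfrak m_v$ contains $\beta$ or $1-\beta$.*

Proof: By Lemma 1(ii), the first property is equivalent to $\beta\in\operatorname{co}_\Delta\{0,1\}$, which requires $\beta\in R$. For such $\beta$, apply Theorem 4 to $S=\{-\beta,1-\beta\}$. A deletion occurs exactly when $\sigma(\beta)\notin(0,1)$ for some admissible $\sigma$. In that case $L_0=\{0\}$ and the test fails. Otherwise $S_0=S$ and $L_0=R$. ∎

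A coin with bias $\alpha$ *simulates* $\beta$ if some event determined by a fixed finite number of its tosses has probability $\beta$ [**21**]. The tree in the proof of Lemma 1 shows that this means $\beta\in\operatorname{co}_\alpha\{0,1\}$. Equivalently, every $\alpha$-convex set is $\beta$-convex. Rational probabilities were treated in [**6, 21**]. Our construction extends the coin with $\alpha(1-\alpha)=1/6$ used there.

**Theorem 6.** *Let $\Delta\subset(0,1)$ be a nonempty set of algebraic numbers. A single coin simulates every element of $\Delta$ if and only if $\Delta\subset\mathcal O_{\mathbb K}[1/N]$ for some number field $\mathbb K\subset\mathbb R$ and some positive integer $N$. In particular, this holds whenever $\Delta$ is finite.*

Proof: Necessity: If $\alpha$ is the bias, then $\Delta\subset\mathbb Z[\alpha]$. This ring contains an algebraic number outside $\mathbb Z$, so $\alpha$ is algebraic. Take $\mathbb K=\mathbb Q(\alpha)$ and $N$ with $N\alpha$ integral.

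Sufficiency: Since $\mathbb K$ is dense in $\mathbb K\otimes\mathbb R$, it has a primitive element $\theta>0$ whose other real conjugates are all negative. Multiplying by a positive integer, we may take $\theta$ integral. Let $c$ be a multiple of $N[\mathcal O_{\mathbb K}:\mathbb Z[\theta]]$ with $\gamma=c\theta>4$. Choose $\alpha\in(0,1)$ with
$$\alpha(1-\alpha)=1/\gamma.$$

The ring $R=\mathbb Z[\alpha]$ contains $1/\gamma$. As $\gamma$ is integral, $\gamma\in\mathbb Z[1/\gamma]\subset R$. Hence $\gamma$, $\alpha$ and $1-\alpha$ are units of $R$, and both ideals $\mathfrak m_v$ equal $R$. The minimal equation of $\theta$, of degree $k$, gives $\gamma^k\in c\mathbb Z[\gamma]$. So $c$ is a unit too, $\theta\in R$, and $\mathcal O_{\mathbb K}[1/N]\subset R$.

If $\sigma$ is admissible for $\alpha$, then $\sigma(\gamma)>0$. Thus $\sigma(\theta)=\theta$, and $\sigma$ fixes $\mathbb K$. Corollary 2, for the single weight $\alpha$, now applies to every $\beta\in\Delta$. ∎

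For example, take $\theta=\sqrt2+\sqrt3-1$ and $c=6$. The argument above gives $1/6,\theta\in R$, and $2\sqrt2=(\theta+1)^3-9(\theta+1)$. So the coin with $\alpha(1-\alpha)=1/(6\theta)$ simulates both $1/\sqrt2$ and $1/\sqrt3$.
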